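# A Noise-Independent Critical Rate of Change for Surveillance via Gaussian Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how often the mean rewards in a Gaussian multiarmed bandit (MAB) problem may change before no policy can find the best arm more often than a uniform guess. There are $N$ arms, with $N$ fixed. The means are unbounded and chosen in advance, they change at most $\lambda T$ times in $T$ steps, and the best arm always leads by at least $\Delta$ noise standard deviations. We show that, as $T\to\infty$, the best worst-case advantage over guessing is positive if and only if $\lambda<\lambda_c(N)$, where the critical rate $\lambda_c(N)$ does not depend on $\Delta$. We prove that $1/3\le\lambda_c(N)\le 1/2$ and $\lambda_c(2)<0.395$, and that an ideal change detector makes the critical rate exactly $1/2$. For $\lambda$ below and bounded away from $\lambda_c(N)$, we also estimate the advantage. It has order $\Delta^2/\lambda$, up to the square root of a logarithm, when $\Delta^2\le\lambda\le\Delta$. It is $\exp(-\Theta(\lambda^2/\Delta^2))$ once $\lambda$ exceeds a constant multiple of $\Delta\sqrt{\log(e/\Delta)}$.**

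## I. Introduction

A robot that monitors a set of regions should spend its time where the evidence of an event is strongest. When events are rare, it can locate each one and stay there. When they are frequent enough, its measurements are out of date before they can be used, and it might as well choose regions at random. This paper is about the boundary between the two situations.

Srivastava, Reverdy, and Leonard [1] model this task as an MAB problem with Gaussian rewards and change points. They bound the number of suboptimal selections in terms of the smallest gap $\Delta$, and they place no upper bound on the means. With at most $\lambda T$ changes, their sliding-window and block algorithms make $O(T\sqrt{-\lambda\log\lambda})$ suboptimal selections. The result is stated for all $\lambda<1$, but the underlying estimate [1, Theorem 1(i)] exceeds $T$ once $\lambda\ge\Delta^2$, with $\Delta$ in units of the noise. We study how much any algorithm can achieve beyond that point.

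The regime of rare changes is well understood. Garivier and Moulines [2] analyzed sliding windows and proved a square-root lower bound. Square-root regret bounds are now available for exponential families [3], for an unknown number of changes [4], and in terms of significant changes only [5]. These bounds hold up to constant or logarithmic factors, so they do not decide whether a policy beats guessing when changes are frequent. Other work constructs environments that mislead particular algorithms [6], or identifies a best arm under shifting means [7]. We know of no earlier result on the rate of change at which the advantage of all policies vanishes in the model of [1].

Our tools have two sources. Cai and Jin [8] and Kotekal and Gao [9] estimate a Gaussian mean when a fraction of the samples have shifted means. From that work we take the ideas of matching Fourier transforms at low frequencies and of recovering information at high frequencies. Our two-step environment and our use of random rounding come from the game of picking the larger of two numbers [10].

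In Section III, we show that there is a critical rate and that it is the same at every noise level. Thus noise makes the advantage small but never removes it.

In Section IV, we place the critical rate between $1/3$ and $1/2$. A comparison takes two steps, so one might expect the value $1/2$. This is correct for a robot with an ideal change detector. Without the detector it is false for two arms, even when the measurements are exact.

In Section V, we estimate the advantage below the critical rate. It is much smaller than the order $\Delta/\sqrt\lambda$ that is attainable when all means are $0$ or $\Delta$. The reason is that occasional *large* gaps can mask a small one. Section VI makes this comparison precise.

We do not determine the exact value of $\lambda_c(N)$, and our bounds for $\Delta^2\le\lambda\le\Delta$ differ by the square root of a logarithm.

## II. Preliminaries

This section defines the advantage and records two lemmas.

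### A. The Gaussian MAB Problem with Change Points

Fix $N\ge2$, and scale the rewards so that the known sampling variance is $1$. A vector in $\mathbb R^N$ is *$\Delta$-separated* if its largest entry exceeds every other entry by at least $\Delta>0$. An *environment* is a sequence $m=(m^1,\dots,m^T)$ of such vectors, fixed before play. Let $i_t^*$ be the best arm at time $t$. A time $t\ge2$ is a *change point* if $m^t\ne m^{t-1}$, and $\zeta(m)$ is the number of change points. The maximal intervals on which $m^t$ is constant are called *segments*.

At time $t$, a policy selects an arm $i_t$ and observes $m^t_{i_t}$ plus independent standard normal noise. It may be randomized and may know $T$, $\lambda$, and $\Delta$. Its *gain* is
$$G=\sum_{t=1}^T\Big(\mathbb P[i_t=i_t^*]-\frac1N\Big).$$
The expected number of suboptimal selections, written $\sum_i\mathbb E[n_i^T]$ in [1], equals $(1-1/N)T-G$. For $\lambda\in(0,1]$, define the *advantage*
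$$A(\lambda,\Delta)=\limsup_{T\to\infty}\ \sup_{\text{policies}}\ \inf_{\zeta(m)\le\lambda T}\ \frac GT .$$
Uniform guessing shows that $A\ge0$, and $A$ is nonincreasing in $\lambda$. All our lower bounds on $A$ also hold with $\liminf$ in place of $\limsup$. The letters $c$ and $C$ denote positive constants that may vary from line to line and never depend on $\Delta$ or $T$.

### B. Concatenation and Deconvolution

*Lemma 1 (**Concatenation**):* Suppose that a random environment of length $H$ satisfies $\mathbb E[\zeta]+1\le\lambda'H$, and that every policy has mean gain at most $aH$ in it, where $a\ge0$. Then
$$A(\lambda,\Delta)\le a+(1-\lambda/\lambda')^+ .$$

*Proof:* Fix $0<\theta<\min\{1,\lambda/\lambda'\}$. Concatenate $\lfloor\theta T/H\rfloor$ independent copies, and hold the last vector until time $T$. Given the history before a copy, any policy acts on that copy as a policy of horizon $H$. Its total mean gain is therefore at most $aT+(1-\theta)T+H$.

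By the law of large numbers, there are at most $\lambda T$ change points with probability tending to $1$. Since $|G|\le T$, some realization within the budget has $G\le(a+1-\theta+o(1))T$. Let $\theta$ increase to its limit. ■

A bounded continuous function on $\mathbb R^d$ has *bandwidth* $\omega$ if its distributional Fourier transform is supported in $[-\omega,\omega]^d$. Bernstein's inequality [11, Ch. 11], applied in each coordinate, states that such a function satisfies $\|\partial_jf\|_\infty\le\omega\|f\|_\infty$.

*Lemma 2 (**Deconvolution**):* Let $v>0$ and $\xi\sim\mathcal N(0,I_d)$. For each $f$ of bandwidth $\omega$ there is a function $\varphi$, depending linearly on $f$, such that
$$\mathbb E[\varphi(z+\sqrt v\,\xi)]=f(z)\ \text{ for all } z,\qquad \|\varphi\|_\infty\le e^{dv\omega^2/2}\|f\|_\infty .$$

*Proof:* The functions of bandwidth $\omega$ form a Banach space under the supremum norm. By Bernstein's inequality, the Laplacian $\nabla^2$ acts on it with norm at most $d\omega^2$. For $u$ in this space, the Taylor series of $u(z+\sqrt v\xi)$ is dominated by the integrable variable $\|u\|_\infty e^{\omega\sqrt v\|\xi\|_1}$. Taking expectations term by term gives $\mathbb E[u(z+\sqrt v\xi)]=(e^{v\nabla^2/2}u)(z)$. Set $\varphi=e^{-v\nabla^2/2}f$. ■

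## III. Gaussian MAB Problem with Change Points: The Critical Rate

We define a rate by a combinatorial condition in which noise plays no part. We then show that it governs the Gaussian problem.

### A. Tests and Certified Rates

An *integer environment* is a sequence of $1$-separated vectors in $\mathbb Z^N$. For a word $a=(a_1,\dots,a_{t-1})$ of arms, let $m_a=(m^1_{a_1},\dots,m^{t-1}_{a_{t-1}})$ be the means encountered along $a$.

A *test* of horizon $H$ is a family of bounded functions $\psi_{t,a,i}:\mathbb Z^{t-1}\to\mathbb R$ with $\sum_i\psi_{t,a,i}=0$. It is indexed by times $t\le H$, words $a$ of length $t-1$, and arms $i$. One can view $\psi_{t,a,i}$ as a bet on arm $i$ placed after reading along $a$. The *payoff* of the test is
$$\Gamma_\psi(m)=\sum_{t=1}^H\sum_a\psi_{t,a,i_t^*}(m_a).$$
A rate $\lambda'$ is *certified* if some test, of some horizon $H$, satisfies
$$\Gamma_\psi(m)+\zeta(m)\ge\lambda'H \tag{1}$$
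for every integer environment of length $H$. Let $\lambda_c(N)$ be the supremum of the certified rates.

### B. Analysis of the Critical Rate

*Theorem 1 (**The critical rate does not depend on the noise**):* In the problem of Section II-A, for every $\Delta>0$:

(i) if $\lambda<\lambda_c(N)$, then $A(\lambda,\Delta)\ge c\,e^{-C/\Delta^2}$, where $c$ and $C$ depend only on $N$ and $\lambda$;

(ii) if $\lambda\ge\lambda_c(N)$, then $A(\lambda,\Delta)=0$, and this remains true if the rewards are observed without noise.

*Proof:* For (i), choose $\lambda'>\lambda$ and a test $\psi$ that satisfies (1) and is bounded by $R$. We round, smooth, and deconvolve this test, and then turn it into a policy.

Let $U$ be uniform on $[0,1)$, and apply $q_U(z)=\lfloor z/\Delta+U\rfloor$ to every entry of a $\Delta$-separated environment. The result is an integer environment with the same best arms and no additional change points. Hence the functions
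$$\bar\psi_{t,a,i}(z)=\mathbb E[\psi_{t,a,i}(q_U(z))],\qquad z\in\mathbb R^{t-1},$$
satisfy (1) for all $\Delta$-separated environments. Since $\mathbb P[q_U(z)\ne q_U(z')]\le\|z-z'\|_1/\Delta$, they are Lipschitz in $\|\cdot\|_1$ with constant $2R/\Delta$.

In each dimension $1\le d<H$, fix a real Schwartz function $k$ with integral $1$ and bandwidth $1$. Let $f_{t,a,i}$ be the convolution of $\bar\psi_{t,a,i}$ with $\omega^dk(\omega\,\cdot)$, where $d=t-1$. The functions with $t=1$ are constants and are left unchanged. Each $f_{t,a,i}$ has bandwidth $\omega$ and is uniformly within $C/(\omega\Delta)$ of $\bar\psi_{t,a,i}$. If $\omega$ is a sufficiently large constant multiple of $1/\Delta$, then
$$\Gamma_f(m)+\zeta(m)\ge(\lambda+\lambda')H/2. \tag{2}$$
Apply Lemma 2 with $v=1$. The resulting functions $\varphi_{t,a,i}$ sum to zero over $i$, and they are bounded by a number $B=Ce^{C/\Delta^2}$.

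The policy divides time into frames of length $H$ and guesses in any leftover steps. In each frame it draws a position $\tau$ uniformly from $\{1,\dots,H\}$. At all other positions it selects arms independently and uniformly. At position $\tau$ it selects arm $i$ with probability
$$\frac1N\Big(1+\frac{\varphi_{\tau,a,i}(r)}{BN^{H-\tau}}\Big),$$
where $a$ and $r$ are the earlier arms and rewards in the frame.

Given $\tau$, each word $a$ has probability $N^{-(\tau-1)}$, and the conditional mean of $\varphi_{\tau,a,i}(r)$ is $f_{\tau,a,i}(m_a)$. The gain in a frame with environment $m$ is thus $\Gamma_f(m)/(HBN^H)$. Summing (2) over the frames yields
$$A(\lambda,\Delta)\ge\frac{\lambda'-\lambda}{2HBN^H},$$
which proves (i).

For (ii), fix $\lambda'>\lambda$, a horizon $H$, and $R>0$. The tests bounded by $R$ form a convex set that is compact under pointwise convergence, and $\Gamma_\psi(m)$ is continuous and linear in $\psi$. As $\lambda'$ is not certified, each test in this set violates (1) strictly for some $m$. By compactness, finitely many environments suffice for all these tests. The minimax theorem gives a distribution on those environments with
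$$\mathbb E[\Gamma_\psi(m)+\zeta(m)]\le\lambda'H$$
for every test bounded by $R$. Taking $\psi=0$ gives $\mathbb E[\zeta]\le\lambda'H$. Scaling gives $\mathbb E[\Gamma_\psi]\le\lambda'H/R$ for every test bounded by $1$.

Now run any policy in the environment $\Delta m$, with or without noise. The probability that it selects the word $a$ and then arm $i$ depends on $m$ only through $m_a$. Therefore
$$\psi_{t,a,i}(m_a)=\mathbb P[(i_1,\dots,i_t)=(a,i)]-\tfrac1N\,\mathbb P[(i_1,\dots,i_{t-1})=a]$$
defines a test bounded by $1$ whose payoff is the gain of the policy. By Lemma 1,
$$A(\lambda,\Delta)\le\frac{\lambda'}R+1-\frac{\lambda}{\lambda'+1/H}.$$
Let $R,H\to\infty$ and $\lambda'\downarrow\lambda$. ■

## IV. Gaussian MAB Problem with Change Points: Locating the Critical Rate

A lower bound on $\lambda_c(N)$ needs a test, and an upper bound needs an unpredictable environment. We describe one of each.

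### A. The Three-Sample Test and the Decoy Environment

The *three-sample test* reads arms $i,j,i$ in succession. For consecutive readings $z_1,z_2,z_3$, put
$$\chi(z_1,z_2,z_3)=\tfrac12\big[\operatorname{sgn}(z_3-z_2)-\operatorname{sgn}(z_1-z_2)\big]+\mathbf 1(z_1=z_3)\operatorname{sgn}(z_3-z_2),$$
with $\operatorname{sgn}0=0$. Then $|\chi|\le1$. In words, the latest comparison is trusted when arm $i$ has either kept its value or crossed the value read from arm $j$.

For each $4\le t\le H$ and each ordered pair $i\ne j$, take the word $a=(1,\dots,1,i,j,i)$ of length $t-1$ and set
$$\psi_{t,a,i}=-\psi_{t,a,j}=\frac{\chi}{6(N-1)},$$
with $\chi$ evaluated at the last three readings. All other functions of the test are zero.

The *decoy environment* has two arms. Its state at time $t$ consists of $m^t$ and a number $\beta_t\in[-1/\sqrt3,1]$. Initially $\beta_1=0$, and $m^1$ is $(\Delta,0)$ or $(0,\Delta)$ with equal probability. Let $x>y$ be the current means, and put $h=(1-\beta_t)/2$ and $g=(2-\sqrt3)h$. The next state is drawn as follows.

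| Move | Probability | Arm at $x$ goes to | Arm at $y$ goes to | $\beta_{t+1}$ |
|---|---|---|---|---|
| stay | $1-h$ | $x$ | $y$ | $g/(1-h)$ |
| drop | $g$ | $y-\Delta$ | $y$ | $1$ |
| rise | $g$ | $x$ | $x+\Delta$ | $1$ |
| both | $\sqrt3\,g$ | $y-\Delta$ | $x+\Delta$ | $-1/\sqrt3$ |

The probabilities sum to $1$ because $(2+\sqrt3)g=h$. Also $h/(1-h)\le2+\sqrt3$, so $g/(1-h)\le1$. Every move other than "stay" switches the best arm, and every vector is $\Delta$-separated.

### B. Analysis of the Test and the Environment

*Theorem 2 (**Bounds on the critical rate**):* The critical rate satisfies:

(i) $\lambda_c(N)\ge1/3$ for every $N\ge2$;

(ii) $\lambda_c(N)\le1/2$ for every $N\ge2$;

(iii) $\lambda_c(2)\le(3+\sqrt3)/12<0.395$.

*Proof:* For (i), take an integer environment of length $H$ and extend it by $m^t=m^1$ for $t\le0$. Define
$$X_t^{ij}=\tfrac12\big[\chi(m_i^{t-3},m_j^{t-2},m_i^{t-1})-\chi(m_j^{t-3},m_i^{t-2},m_j^{t-1})\big]\in[-1,1].$$
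The payoff of the three-sample test is
$$\Gamma_\psi(m)=\frac1{3(N-1)}\sum_{t=4}^H\sum_{j\ne i_t^*}X_t^{i_t^*j}. \tag{3}$$

Fix a segment $\{b,\dots,b+\ell-1\}$, its best arm $i$, and another arm $j$. For all $t$, write $x_t=m_i^t$ and $y_t=m_j^t$, and put
$$u_t=\tfrac12\big[\operatorname{sgn}(x_t-y_{t-1})+\operatorname{sgn}(x_{t-1}-y_t)\big],$$
$$v_t=\tfrac12\big[\mathbf 1(x_{t-1}=x_{t-3})\operatorname{sgn}(x_{t-3}-y_{t-2})+\mathbf 1(y_{t-1}=y_{t-3})\operatorname{sgn}(x_{t-2}-y_{t-3})\big].$$
Then $X_t^{ij}=(u_{t-1}-u_{t-2})/2+v_t$. The sum of $X_t^{ij}$ over the segment is therefore
$$S=\Big(v_b-\frac{u_{b-2}}2\Big)+\frac{u_{b+\ell-2}}2+\sum_{t=b+1}^{b+\ell-1}v_t .$$
The first bracket is a sum of two signs, each with coefficient $\pm1/4$, so it is at least $-1/2$.

Let $k\in\{0,1,2\}$ count the arms among $i,j$ that have the same mean at times $b-1$ and $b$. Call the segment *regular* if $m^{b-1}=m^{b-2}$. For a regular segment, $v_{b+1}=(k/2)\operatorname{sgn}(x_{b-1}-y_{b-1})$. There are three cases.

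- If $\ell=1$, then $S\ge-1=\ell-2$.
- If $\ell=2$, then $S\ge-2=\ell-4$. Suppose that the segment is also regular. For $k=0$ we have $v_{b+1}=0$. For $k=1$ we have $v_{b+1}\ge-1/2$ and $u_b\ge0$. For $k=2$ we have $v_{b+1}=u_b=1$. In each case $v_{b+1}+u_b/2\ge-1/2$, so $S\ge-1=\ell-3$.
- If $\ell\ge3$, then $u_{b+\ell-2}=1$, $v_{b+2}=k/2$, and $v_t=1$ for $b+3\le t\le b+\ell-1$. Hence $S\ge\ell-3+v_{b+1}+k/2$. This is at least $\ell-4$, and at least $\ell-3$ for a regular segment.

A segment that is not regular immediately follows a segment of length one, whose bound exceeds $\ell-3$ by one. Averaging over $j$ and summing over the $\zeta+1$ segments thus gives at least $H-3(\zeta+1)$. Omitting the times $t\le3$ loses at most $3$. By (3), $\Gamma_\psi+\zeta\ge H/3-2$. So $1/3-2/H$ is certified for every $H$, which proves (i).

For (ii), divide time into consecutive pairs of steps. In the $k$-th pair, give every arm the mean $\Delta(kR+Y_k)$, and add $\Delta$ to the mean of arm $I_k$. Here the $Y_k$ are uniform on $\{1,\dots,R\}$, the $I_k$ are uniform on the arms, and all are independent. The change points are exactly the odd times $t\ge3$, so there are at most $T/2$ of them.

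The first selection in a pair is correct with probability $1/N$. Given $I_k$, the law of the mean it encounters is within total variation distance $1/R$ of a law that does not depend on $I_k$. The second selection is thus correct with probability at most $1/N+1/R$. As $R$ is arbitrary, $A(1/2,\Delta)=0$, and (ii) follows from Theorem 1(i).

For (iii), let $s_t\in\{-1,1\}$ label the best arm in the decoy environment, and let $\mathcal F_t$ be generated by the states up to time $t$. By construction, $\mathbb E[s_{t+1}\mid\mathcal F_t]=\beta_ts_t$. Hence the four possible moves from time $t$ to time $t+1$ contribute the following amounts to $\mathbb E[s_ts_{t+2}\mid\mathcal F_t]$:
$$\text{stay: }g,\qquad\text{drop: }-g,\qquad\text{rise: }-g,\qquad\text{both: }g.$$
The new mean of the arm that was at $x$ only distinguishes {stay, rise} from {drop, both}. The new mean of the other arm only distinguishes {stay, drop} from {rise, both}. The contributions cancel within each of these four sets. So $s_{t+2}$ is uniform given $\mathcal F_t$ and either single entry of $m^{t+1}$.

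The choice of entry to read at time $t+1$ depends only on $\mathcal F_t$ and on randomness independent of the environment. Every selection from time $3$ onward is therefore correct with probability exactly $1/2$. The same holds at times $1$ and $2$, because $s_1$ is uniform and $\beta_1=0$. Thus every policy has mean gain zero.

Finally, let $h_t=(1-\beta_t)/2$ be the conditional probability of a change at time $t+1$. The table gives $\mathbb E[\beta_{t+1}\mid\mathcal F_t]=2g$, so
$$\mathbb E[h_{t+1}]=\tfrac12-(2-\sqrt3)\,\mathbb E[h_t].$$
This recursion converges to $(3+\sqrt3)/12$. Lemma 1, with $H\to\infty$, shows that $A$ vanishes at that rate. Theorem 1(i) then gives (iii). ■

### C. An Ideal Change Detector

The adaptive algorithm of [1] estimates change points with a Page-Hinkley test. Consider instead an *ideal detector*, which reports every change point without error just after the first reward drawn from the new means.

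*Theorem 3 (**Critical rate with an ideal detector**):* Suppose that, before time $t$, the policy is told all change points up to time $t-1$. For every $N\ge2$ and $\Delta>0$, the advantage is then positive if and only if $\lambda<1/2$.

*Proof:* The environment used for Theorem 2(ii) has deterministic change points, so the detector does not help in it. This settles $\lambda\ge1/2$.

For $\lambda<1/2$, fix a set $J\subseteq\{2,\dots,H\}$ of reported times and an integer environment whose change points lie in $J$. Let $d=d(t)$ be the largest element of $\{2,\dots,t-1\}\setminus J$, and put
$$X_t^{ij}=(-1)^{t-1-d}\operatorname{sgn}(m_i^{d-1}-m_j^{d}),$$
with $X_t^{ij}=0$ if there is no such element. Since $m^d=m^{d-1}$, we have $X_t^{ji}=-X_t^{ij}$.

For each ordered pair $i\ne j$, use the word with $a_{d-1}=i$, $a_d=j$, and all other letters equal to $1$. Set $\psi_{t,a,i}=-\psi_{t,a,j}=X_t^{ij}/(4(N-1))$, and set all other functions to zero. The functions at time $t$ depend only on the reports received before time $t$.

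Cut time just before each element of $J$. Consider a piece $\{b,\dots,b+\ell-1\}$ with best arm $i$. If $\ell\ge2$, then $X^{ij}_{b+1}=-X^{ij}_b$, and $X_t^{ij}=1$ at all later times of the piece. The sum over the piece is then $\ell-2$. If $\ell=1$, the sum is at least $-1=\ell-2$. Consequently
$$\Gamma_\psi+|J|\ge H/2-1.$$
Choose $H$ with $1/2-1/H>\lambda$. Rounding keeps the change points inside $J$, and there are finitely many sets $J$. The construction for Theorem 1(i) therefore applies, with $J$ the set of reports in the frame, and gives a positive advantage. ■

For two arms and $0.395\le\lambda<1/2$, a robot with an ideal detector and arbitrarily noisy sensors can thus beat guessing. A robot with perfect sensors and no detector cannot.

## V. Gaussian MAB Problem with Change Points: The Size of the Advantage

We next estimate $A$ for $\Delta^2\le\lambda<\lambda_c(N)$. Both the environment and the policy work in blocks of $n$ steps.

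### A. The Masking Distributions

Let $e_i$ be the $i$-th unit vector, $|\cdot|$ the Euclidean norm, and $\gamma_n$ the density of $\mathcal N(0,I_N/n)$. The next lemma hides the vector $\Delta e_i$ by occasionally replacing it with another separated vector.

*Lemma 3 (**Masking**):* Let $p\ge N\Delta$. There are probability measures $Q_1,\dots,Q_N$ on $\Delta$-separated vectors with the following properties, where $C_0$ and $C$ depend only on $N$:

(i) $Q_i(\{\Delta e_i\})\ge1-C_0\Delta/p$ and $\int|z|\,dQ_i(z)\le C\Delta$;

(ii) if $I$ is uniform, the best arm of a draw from $Q_I$ is uniform;

(iii) if $K=1/(np^2)\ge1$, then $\|(Q_i-Q_j)*\gamma_n\|_1\le C(\Delta/p)e^{-K/16}$.

*Proof:* Fix a real even Schwartz function $\kappa$ whose Fourier transform $\hat\kappa$ equals $1$ on $[-1,1]^N$ and vanishes outside $[-2,2]^N$. Let
$$\Lambda=p\big(\mathbb Z^N+(1,2,\dots,N)/N\big).$$
Distinct entries of a point of $\Lambda$ differ by at least $p/N\ge\Delta$.

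For $\|\xi\|_\infty\le1/p$, the function $z\mapsto\kappa((y-z)/p)e^{\mathrm i\xi\cdot z}$ has bandwidth $3/p<2\pi/p$. Only the zero frequency contributes to its Poisson summation over $\Lambda$, so
$$\sum_{z\in\Lambda}\kappa((y-z)/p)\,e^{\mathrm i\xi\cdot z}=e^{\mathrm i\xi\cdot y}\qquad\text{for all }y\in\mathbb R^N. \tag{4}$$

Put $\alpha_i(z)=\kappa(-z/p)-\kappa((\Delta e_i-z)/p)$, $w(z)=\sum_i|\alpha_i(z)|$, and $W=\sum_{z\in\Lambda}w(z)$. The mean value theorem and the rapid decay of $\nabla\kappa$ give
$$\sum_{z\in\Lambda}w(z)(1+|z|/p)\le C_0\Delta/p. \tag{5}$$
By (4) with $\xi=0$, we have $\sum_z\alpha_i(z)=0$. Hence $\rho_i=\sum_{z\in\Lambda}(w(z)+\alpha_i(z))\delta_z$ is a nonnegative measure of mass $W$. Define
$$Q_i=\frac{\delta_{\Delta e_i}+\rho_i}{1+W}. \tag{6}$$
Property (i) follows from (5). By (4), the Fourier transform of $\delta_{\Delta e_i}+\sum_z\alpha_i(z)\delta_z$ equals $1$ on the cube $[-1/p,1/p]^N$. So all the $Q_i$ have the same Fourier transform on that cube.

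Now replace $Q_i$ by the average, over permutations $\pi$ of the arms, of $Q_{\pi(i)}$ with its coordinates relabeled by $\pi^{-1}$. This preserves the form (6), property (i), and the agreement on the cube. It makes the family symmetric in the arms, which gives (ii).

For (iii), define $r$ by $\hat r(\xi)=e^{-|\xi|^2/(2n)}(1-\hat\kappa(2p\xi))$. The factor $\hat\kappa(2p\xi)$ vanishes outside the cube, so $(Q_i-Q_j)*\gamma_n=(Q_i-Q_j)*r$. After space is rescaled by $\sqrt n$, the transform of $r$ becomes
$$e^{-|\xi|^2/2}\big(1-\hat\kappa(2\xi/\sqrt K)\big).$$
This function vanishes for $\|\xi\|_\infty\le\sqrt K/2$. Since $K\ge1$, its derivatives of order at most $N$ are bounded by $C(1+|\xi|)^Ne^{-|\xi|^2/4}e^{-K/16}$.

By the Cauchy-Schwarz inequality and Plancherel's theorem, the $L^1$ norm of a function is at most a constant times the order-$N$ Sobolev norm of its transform. Therefore $\|r\|_1\le Ce^{-K/16}$ and $\|\nabla r\|_1\le C\sqrt n\,e^{-K/16}$. From (6),
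$$\|(Q_i-Q_j)*r\|_1\le\sqrt2\,\Delta\|\nabla r\|_1+2W\|r\|_1 .$$
Since $\sqrt n\le1/p$ and $W\le C_0\Delta/p$, property (iii) follows. ■

### B. The Block Comparison Policy

Given $n\ge1$ and $\varphi:\mathbb R\to[-1,1]$, the *block comparison policy* divides time into frames of length $3n$ and guesses in any leftover steps. In each frame it:

(i) draws a uniform ordered pair $(i,j)$ of distinct arms;

(ii) selects arm $i$ for $n$ steps and arm $j$ for $n$ steps, and computes the first sample mean minus the second, $Z$;

(iii) selects arm $i$ for the last $n$ steps with probability $(1+\varphi(Z))/2$, and arm $j$ otherwise.

Here $Z\sim\mathcal N(z_{ij},2/n)$, where $z_{ij}=m_i-m_j$ if the means are constant on the frame. Let $f(z)$ be the mean of $\varphi$ under $\mathcal N(z,2/n)$. The first $2n$ selections are marginally uniform and contribute no gain. Each of the last $n$ contributes
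$$\frac1{2N(N-1)}\sum_{j\ne i_t^*}\big(f(z_{i_t^*j})-f(z_{ji_t^*})\big).$$

Suppose that $f$ is odd and increasing, and that $|f(z_{ij})|\le f_{\max}$ in every frame. The contribution is then at least $f(\Delta)/N$ in a frame with constant means, and at least $-f_{\max}/N$ in any frame. Asymptotically, the means vary in at most a fraction $3n\lambda$ of the frames. Hence the worst-case gain satisfies
$$\liminf_{T\to\infty}\frac GT\ge\frac{(1-3n\lambda)f(\Delta)-3n\lambda f_{\max}}{3N}. \tag{7}$$

### C. Analysis of the Advantage

*Theorem 4 (**Size of the advantage**):* Fix $N$ and $\lambda_1<\lambda_c(N)$. There are constants, depending only on $N$ and $\lambda_1$, such that for $\Delta^2\le\lambda\le\lambda_1$:

(i) $\displaystyle A(\lambda,\Delta)\ge c\,\frac{\Delta^2}{\lambda}\,e^{-C\lambda^2/\Delta^2}$;

(ii) $\displaystyle A(\lambda,\Delta)\le C\min\Big\{\frac{\Delta^2}\lambda\sqrt{\log\frac{e\lambda}{\Delta^2}},\ e^{-c\lambda^2/\Delta^2}\Big\}$;

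(iii) if also $\lambda\ge C'\Delta\sqrt{\log(e/\Delta)}$, then $\log(1/A(\lambda,\Delta))=\Theta(\lambda^2/\Delta^2)$.

*Proof:* We begin with (i). If $\lambda\ge1/48$, it follows from $A(\lambda,\Delta)\ge A(\lambda_1,\Delta)$ and Theorem 1(i). Otherwise, set $n=\lceil\Delta^2/(48\lambda^2)\rceil$, so that $n\lambda\le1/24$. The function
$$F(z)=\frac2\pi\int_0^z\frac{1-\cos y}{y^2}\,dy$$
is odd, increasing, and bounded by $1$, and $F(z)\ge z/4$ on $[0,1]$. Its derivative is a multiple of the Fejér kernel, so it has bandwidth $1$.

Put $\omega=24n\lambda/\Delta$ and $f(z)=e^{-\omega^2/n}F(\omega z)$. Lemma 2, with $v=2/n$, supplies a corresponding $\varphi$ with $|\varphi|\le1$. We may take $f_{\max}=e^{-\omega^2/n}$, and then $f(\Delta)\ge6n\lambda f_{\max}$. By (7),
$$A(\lambda,\Delta)\ge\frac{2n\lambda}{3N}\,e^{-576\,n\lambda^2/\Delta^2}.$$
Since $n\lambda\ge\Delta^2/(48\lambda)$ and $n\lambda^2/\Delta^2\le1/48+\lambda^2/\Delta^2$, statement (i) follows.

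For (ii), let $C_1=\max\{N,4C_0\}$ and $c_1=1/(16C_1^2)$. We claim that, for every integer $1\le n\le1/\lambda$,
$$A(\lambda,\Delta)\le C\big(\Delta\sqrt{n-1}+e^{-c_1n\lambda^2/\Delta^2}\big). \tag{8}$$
Set $p=C_1\Delta/(n\lambda)\ge N\Delta$, so that $K/16=c_1n\lambda^2/\Delta^2$. We may assume $K\ge1$, because otherwise (8) follows from $A\le1$.

Draw a uniform arm $I$. Build an environment of $M=\lceil2/(n\lambda)\rceil$ blocks of length $n$. On each block the mean vector is constant, and given $I$ these vectors are independent draws from $Q_I$. A change between two blocks requires one of their vectors to differ from $\Delta e_I$. By Lemma 3(i),
$$\mathbb E[\zeta]+1\le2MC_0\Delta/p+1\le\lambda nM .$$

Let the policy see noisy rewards from *all* arms at each step, which can only help it. Fix a step, and let $z$ be the vector of its block. The available data consist of the completed blocks and at most $n-1$ observations from the current block. We compare their law, given $(I,z)$, with a reference law. Under the reference law the completed blocks are generated from $Q_1$, and the current observations are pure noise.

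The sample mean of a completed block is sufficient for its vector and has law $Q_I*\gamma_n$. By Lemma 3(iii), the completed blocks contribute at most
$$MC(\Delta/p)e^{-K/16}\le Ce^{-K/16}$$
to the total variation distance. By Pinsker's inequality, the current observations contribute at most $\sqrt{n-1}\,|z|/2$. The mean of this term is at most $C\Delta\sqrt{n-1}$, by Lemma 3(i).

Under the reference law the data are independent of $z$, so the selection is correct with probability $1/N$, by Lemma 3(ii). The mean gain at every step is therefore at most the right side of (8). Lemma 1 proves the claim.

Taking $n=1$ in (8) gives the second bound in (ii). For the first, put $x=\lambda/\Delta^2\ge1$ and
$$n=1+\Big\lfloor\frac{\Delta^2\log x}{c_1\lambda^2}\Big\rfloor .$$
If $n\lambda\le1$, then (8) gives $A\le C(\sqrt{\log x}+1)/x$. If $n\lambda>1$, then $\lambda<1/2$ implies $(\log x)/x>c_1/2$. In that case $x$ is bounded by a constant, and the bound follows from $A\le1$.

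Under the hypothesis of (iii), with $C'\ge1$, we have $\Delta^2/\lambda\ge\Delta^2\ge e^{-2\lambda^2/\Delta^2}$. If $C'$ is large enough, the constant prefactors in (i) and (ii) can also be absorbed into the exponents. This proves (iii). ■

## VI. Illustrations

Two comparisons show which features of the model in [1] produce these results.

First, suppose that the feature map is binary, so that one arm has mean $\Delta$ and the others have mean $0$. Let $\Delta^2\le\lambda\le1/12$. Run the block comparison policy with $\varphi=\operatorname{sgn}$ and $n=\lfloor1/(12\lambda)\rfloor$. Then $|z_{ij}|\le\Delta$ in every frame. We may take $f_{\max}=f(\Delta)=2\Phi(\Delta\sqrt{n/2})-1$, where $\Phi$ is the standard normal distribution function. By (7), the advantage on this class is at least $c\Delta/\sqrt\lambda$.

Lower bounds built from such two-level environments therefore cannot give Theorem 4(ii). For fixed $\lambda\le1/12$, allowing the gaps to be larger than $\Delta$ reduces the advantage from at least $c\Delta$ to $e^{-\Theta(1/\Delta^2)}$ as $\Delta\to0$.

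Second, consider two arms with Bernoulli rewards and gap at least $\Delta\le1/2$. Draw a uniform sign $s$. Independently at each step, use the means
$$\Big(\frac{1+s\Delta}2,\frac{1-s\Delta}2\Big)\ \text{ with probability }\frac1{1+\Delta},\qquad\Big(\frac{1-s}2,\frac{1+s}2\Big)\ \text{ otherwise.}$$
The observed rewards are fair coins independent of $s$, so every policy has mean gain zero. The change rate is below $2\Delta$. By the argument of Lemma 1, no policy has a positive advantage once $\lambda\ge2\Delta$. Thus the analogue of Theorem 1, with a positive threshold independent of $\Delta$, fails in the bounded-reward model of [2].

## VII. Conclusions

We studied the Gaussian MAB problem with a linear number of change points, unbounded means fixed in advance, and a lower bound on the gap. For a fixed number of arms, the worst-case fraction of suboptimal selections can be kept below $1-1/N$ exactly when the change rate is below $\lambda_c(N)$. This rate lies in $[1/3,1/2]$ and does not depend on the noise. It is below $0.395$ for two arms, and it becomes exactly $1/2$ with an ideal change detector. The attainable advantage is exponentially small in $\lambda^2/\Delta^2$ when $\lambda$ is much larger than $\Delta$.

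Three questions remain. The first is the exact value of $\lambda_c(N)$, and in particular whether it is below $1/2$ for $N\ge3$. The second is whether the logarithmic factor in Theorem 4(ii) can be removed. The third is how the critical rate depends on the geometry when the robot can move only between neighboring regions.
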